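# Learned convex regularization for inverse problems: approximation error estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex regularizers are a popular hypothesis class in learned reconstruction, but they are often considered too rigid for realistic priors. This work estimates their approximation error for every compact linear forward operator and every bounded prior, under Gaussian white noise. After a reweighting of the least-squares term that does not depend on the prior, some convex regularizer attains the Bayes risk averaged over lower signal-to-noise ratios, up to an absolute constant and a term of the order of the noise variance. It therefore attains every Hölder rate of the Bayes estimator. No fixed power of the forward operator can serve as such a weight. Without reweighting, we prove a dimension-free bound on the excess risk, which shows that convex regularization is asymptotically Bayes optimal, with constant one, when the Bayes risk decays logarithmically. Both estimates have versions valid at each individual signal, so any trained method can be replaced by a convex one without further data.

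## 1 Introduction

A learned reconstruction method uses training data to select an operator from a hypothesis class. Ratti [1] describes many such methods within statistical learning and bounds their sample error. The approximation error, namely the gap between the best element of the class and the Bayes estimator, is left open there. More data cannot reduce this error, so it determines what a class can ultimately achieve.

We study it for the first concrete example of [1], variational regularization with a learned convex penalty. Realistic priors are multimodal or concentrated near curved sets, and one may expect convexity to be a serious restriction. We show that a suitable data fidelity term removes this restriction at the level of convergence rates, for all bounded priors. No log-concavity, source condition, stability estimate or injectivity is assumed, and the constants do not depend on the discretization.

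The paper is organized in the following way.

- Section 2 introduces the model and the hypothesis class, and Section 3 reviews related work.
- Section 4 contains the main results. Theorem 4.2 treats reweighted data terms and Theorem 4.3 the ordinary one. Theorem 4.8 compares a convex regularizer with arbitrary methods, signal by signal.
- Section 5 derives explicit rates and proves that power weights are insufficient.

## 2 Convex regularizers: a statistical perspective

### 2.1 Model and errors

**Assumption 1.** The operator $A\colon X\to Y$ between separable Hilbert spaces is linear and compact, with $\|A\|=1$. The signal $x\sim\rho_x$ satisfies $\|x\|\le1$ almost surely. The datum is $y=Ax+\delta\xi$, where $\xi$ is Gaussian white noise independent of $x$.

Let $\sigma_1\ge\sigma_2\ge\dots>0$ be the singular values of $A$ and $e_k$ its right singular vectors. The datum is then the sequence $y_k=\sigma_kx_k+\delta\xi_k$, with independent standard Gaussian $\xi_k$. The risk and the expected loss of an operator $R$ are

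$$r_\delta(R,x)=\mathbb E_\xi\|R(Ax+\delta\xi)-x\|^2,\qquad L(R)=\int r_\delta(R,x)\,d\rho_x(x).$$

The irreducible error $B(\delta)=\mathbb E\|x-\mathbb E[x|y]\|^2$ is nondecreasing in $\delta$ and at most $1$. Its average over lower signal-to-noise ratios is

$$\bar B(\delta)=\int_0^1B(\delta/\sqrt s)\,ds .$$

If $B(\delta)\le c\,\delta^{2\gamma}$ for all $\delta$, with $\gamma<1$, then $\bar B(\delta)\le c\,\delta^{2\gamma}/(1-\gamma)$.

### 2.2 The hypothesis class

Let $X_N$ be spanned by the first $N$ vectors $e_k$ and the first $N$ vectors of an orthonormal basis of $\ker A$, or by all of them when there are fewer. A regularizer $g$ is *admissible* if it is proper, lower semicontinuous, strongly convex, and infinite outside some $X_N$. Strong convexity corresponds to the Elastic-Net term in [1]. Given weights $w_k\ge0$, set

$$R_g(y)=\operatorname*{arg\,min}_{x}\Big\{\frac12\sum_{k\le N}w_k(\sigma_kx_k-y_k)^2+g(x)\Big\},\qquad L_w^\star(\delta)=\inf_{g\text{ admissible}}L(R_g).$$

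The omitted terms $k>N$ do not depend on $x\in X_N$. The choice $w\equiv1$, denoted by $L_1^\star$, is the usual data term $\frac12\|Ax-y\|^2$. The approximation error is $L_w^\star(\delta)-B(\delta)$.

It is easier to construct reconstruction maps than regularizers. Call $k\le N$ *active* if $w_k>0$. Let $\mathcal R_w$ consist of the Borel maps $R$, with values in some $X_N$, such that:

- $R$ depends only on the active $y_k$;
- for active $k$, $w_k\sigma_kR_k=\partial_k\varphi$, for some function $\varphi$ with $0\preceq\nabla^2\varphi\preceq\operatorname{diag}(w_k)$;
- the remaining component $R^0$ of $R$ is bounded.

Hessian bounds are meant in the sense of distributions. The class $\mathcal R_w$ is convex.

**Lemma 2.1.** *For each $R\in\mathcal R_w$ there are admissible $g_\epsilon$ such that $r_\delta(R_{g_\epsilon},x)\to r_\delta(R,x)$ as $\epsilon\to0$, uniformly in $\|x\|\le1$.*

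*Proof.* In the active variables $z_k=\sqrt{w_k}\,y_k$ and $p_k=\sqrt{w_k}\,\sigma_kx_k$, the data term is $\frac12|p-z|^2$. The $p$-component of $R$ is $\nabla_z\varphi$, and $0\preceq\nabla_z^2\varphi\preceq I$. Let $\gamma_\epsilon$ be the centered Gaussian density with covariance $\epsilon I$, and put

$$\varphi_\epsilon=(1-2\epsilon)\,\varphi*\gamma_\epsilon+\tfrac\epsilon2|z|^2,\qquad h=\varphi_\epsilon^*-\tfrac12|p|^2,\qquad f=(R^0*\gamma_\epsilon)\circ(\nabla\varphi_\epsilon)^{-1}.$$

We have $\epsilon I\preceq\nabla^2\varphi_\epsilon\preceq(1-\epsilon)I$, and the third derivatives of $\varphi_\epsilon$ are bounded. Hence $\nabla^2h\succeq\epsilon I$, and $f$ is bounded together with its first two derivatives.

Define $g_\epsilon(p,x^0)=h(p)+\epsilon'|x^0-f(p)|^2$ for $|x^0|\le\sup|R^0|$, and $g_\epsilon=+\infty$ elsewhere. Its Hessian in a direction $(a,b)$ is at least

$$(\epsilon-C_\epsilon\epsilon')|a|^2+2\epsilon'|b-\nabla f\,a|^2,$$

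so $g_\epsilon$ is admissible for small $\epsilon'$. The minimizer is $(\nabla\varphi_\epsilon(z),R^0*\gamma_\epsilon(z))$, which converges to $R$ almost everywhere with uniformly linear growth. For $\|x\|\le1$ the densities of $z$ have a common majorant with Gaussian decay, and dominated convergence concludes the proof. ∎

### 2.3 Standard tools

The letter $C$ denotes absolute constants, and $I(\cdot\,;\cdot)$ is mutual information. We repeatedly use three facts.

- **(F1)** For a square-integrable vector $u$, $\;I(u;\sqrt s\,u+\xi)=\frac12\int_0^s\mathbb E|u-\mathbb E[u|\sqrt r\,u+\xi]|^2dr$, and the integrand is nonincreasing [2].
- **(F2)** By Pinsker's inequality, the means of two probability measures on the unit ball are at squared distance at most twice their relative entropy $\mathrm{KL}$.
- **(F3)** If square-integrable vectors $(a,b)$ maximize $\mathbb E\langle a,b\rangle$ among the couplings of their laws, then $b\in\partial f(a)$ almost surely, for some proper lower semicontinuous convex $f$ [3]. For such $f$, $\operatorname{prox}_f$ is the gradient of a function with Hessian between $0$ and $I$, and $2\operatorname{prox}_f-I$ is nonexpansive.

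## 3 A short literature review

**Convex regularizers and the Bayes estimator.** The best generalized Tikhonov regularizer is identified in [4]. It is Bayes optimal for Gaussian priors. For general priors the posterior mean solves a penalized least-squares problem, but the penalty need not be convex [5]. Learned convex penalties are proposed in [6], and their practical limitations motivate weakly convex ones [7]. For random designs in the proportional regime, Celentano and Montanari [8] and Tan, Yang and Rush [9] establish gaps between convex penalties and Bayes procedures. We know of no earlier upper bound in terms of the Bayes risk for arbitrary priors and ill-posed operators.

**Techniques.** Weighted residuals appear in fractional Tikhonov regularization [10]. That strongly graded weights turn gradient maps into triangular ones is known from optimal transport [11]. The quantity $\bar B$ is suggested by the relation between filtering and smoothing errors in [2]. Bounding a proximal denoiser by the distance of the noise from a subdifferential follows [12].

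Lemma 4.4 applies Lieb's theorem [13], in the manner of Tropp [14], to Eldan's stochastic localization [15]. Chaining along posterior means, a variant of which gives Lemma 4.6, is also used in [16]. Lemma 4.7 is a form of the theorem of Gozlan and Juillet [17].

## 4 Approximation error estimates: main results

### 4.1 Bounds based on reweighting

The first step concerns denoising.

**Lemma 4.1.** *Let $u$ be a random vector in $\mathbb R^d$ with $|u|\le M$, let $\xi$ be an independent standard Gaussian, and let $\eta>0$. There is a function $\phi$ with $0\preceq\nabla^2\phi\preceq I$, $|\nabla\phi|\le M$ and*

$$\mathbb E|\nabla\phi(u+\xi)-u|^2\le4I(u;u+\xi)+\eta .$$

*Proof.* Let $\tilde u$ be a function of $u$ taking finitely many values $c$, with probabilities $p_c$. Apply (F3) to an optimal coupling of $\tilde u$ with a standard Gaussian. This gives $f$ such that $\partial f(c)$ has Gaussian measure at least $p_c$. We may take $f$ infinite outside the convex hull of the values $c$.

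Talagrand's inequality $W_2^2(\mu,\gamma_1)\le2\,\mathrm{KL}(\mu\|\gamma_1)$ [18], applied to the Gaussian conditioned on $\partial f(c)$, gives $\mathbb E\operatorname{dist}^2(\xi,\partial f(c))\le2\log(1/p_c)$. Thus $\xi+b\in\partial f(\tilde u)$ for a vector $b$ with $\mathbb E|b|^2\le2H(\tilde u)$, where $H$ is the entropy.

Put $T=\operatorname{prox}_f$ and $e=u-\tilde u$. Since $T(\tilde u+\xi+b)=\tilde u$ and $2T-I$ is nonexpansive, $|2(T(u+\xi)-u)+e+b|\le|e-b|$. Consequently

$$\mathbb E|T(u+\xi)-u|^2\le\mathbb E|e|^2+\mathbb E|b|^2\le\mathbb E|u-\tilde u|^2+2H(\tilde u).\tag{1}$$

Write $\mathcal I=I(u;u+\xi)$. By (F1), the posterior mean has squared error at most $2\mathcal I$, and it carries information at most $\mathcal I$ about $u$. Shannon's rate–distortion theorem [19] therefore provides, for large $m$, a quantizer of $m$ independent copies of $u$ with at most $e^{m(\mathcal I+\eta/3)}$ values and squared error at most $m(2\mathcal I+\eta/3)$. Each block of each codeword may be projected onto the ball of radius $M$.

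Now (1) gives a proximal map on $\mathbb R^{md}$ with error at most $m(4\mathcal I+\eta)$. Choose a block with at most average error, and freeze the observations in the other blocks at values for which this error is not exceeded. The restriction of the potential to the chosen block is the required $\phi$. ∎

Fix $\delta\le1/2$. Let $n$ be the number of singular values $\sigma_k\ge\delta^2$, and let $\lambda=\delta^{10}/n^2$. Consider weights $w_1\ge\dots\ge w_n>0$, with $w_k=0$ for $k>n$, and define

$$l(t)=\max\{l:w_l>t\},\qquad\Theta(w)=\max_{k\le n}\int_{\lambda w_k}^{w_k}\frac{\sigma_k^2}{\sigma_{l(t)}^2}\,\frac{dt}{w_{l(t)}} .$$

Always $\Theta(w)\ge1-\lambda$. The *dyadic weights*

$$w_k=\lambda^j\quad\text{if }k\le n\text{ and }2^{-j-1}<\sigma_k\le2^{-j}\tag{2}$$

have $\Theta(w)\le4$, because $l(t)$ stays in the dyadic band of $k$. They depend only on $A$ and $\delta$.

**Theorem 4.2.** *Under Assumption 1,*

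$$L_w^\star(\delta)\le C\,\Theta(w)\,\big(\bar B(\delta)+\delta^2\big).$$

*In particular, the weights (2) give $L^\star_w(\delta)\le C(\bar B(\delta)+\delta^2)$ for every prior.*

The proof denoises each group of coefficients of comparable weight, using the heavier coefficients as side information. The gap between the weights makes this dependence compatible with convexity.

*Proof.* Put $M=1/\delta$. For $k\le n$ let $a_k=\sigma_k/\delta\in[\delta,M]$ and $u_k=a_kx_k$, and set $v=(y_k/\delta)_{k\le n}=u+\xi$. Let $\tilde v=v+\xi'$, with $\xi'$ an independent copy of $\xi$.

Let $b(s)$ be the Bayes risk of estimating $x$ from $\sqrt s\,u+\xi$, and $b_k(s)$ the contribution of $x_k$. For $s\le1$, the discarded data $k>n$ carry conditional information at most $\delta^2/2$. By (F2),

$$b(s)\le B(\delta/\sqrt s)+\delta^2.\tag{3}$$

*Step 1: an information inequality.* Let $i_k=I(x;\tilde v_k\,|\,\tilde v_1,\dots,\tilde v_{k-1})$. By the chain rule and (F1), applied conditionally on $\tilde v_{<k}$,

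$$\sum_{l\ge k}i_l=I(x;\tilde v_{\ge k}\,|\,\tilde v_{<k})\le\frac12\int_0^{1/2}\sum_{l\ge k}a_l^2\,b_l(s)\,ds .$$

The inequality holds because lowering the signal-to-noise ratio of the first $k-1$ coordinates from $1/2$ to $s$ increases the error. Multiply by $a_k^{-2}-a_{k-1}^{-2}\ge0$, with $a_0^{-2}=0$, and sum over $k$. By (3),

$$\sum_k\frac{i_k}{a_k^2}\le\frac12\int_0^1b(s)\,ds\le\frac12\big(\bar B(\delta)+\delta^2\big).\tag{4}$$

*Step 2: conditional denoisers.* For $0<t<w_1$ define

$$F=F_t=\{k\le n:t<\lambda w_k\},\qquad E=E_t=\{k\le n:\lambda w_k\le t<w_k\}.$$

Then $F$ is an initial interval of indices and $E$ is the interval that follows it. Only finitely many pairs occur.

Apply Lemma 4.1, rescaled to noise variance $2$, to the law of $u_E$ given $\tilde v_F=z$, and call the resulting potential $\phi^z$. We can choose it measurably in $z$, because the slack $\eta$ allows us to select from a countable dense family. Normalize it by $\mathbb E\phi^z(\xi'_E)=0$, and set

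$$\phi_t(v)=\mathbb E_{\xi'}\,\phi^{v_F+\xi_F'}(v_E+\xi_E'),$$

with $\phi_t=0$ if $E$ is empty. Jensen's inequality gives

$$\mathbb E|\nabla_E\phi_t(v)-u_E|^2\le8\sum_{k\in E}i_k+\eta.\tag{5}$$

Moreover, $0\preceq\nabla_E^2\phi_t\preceq I$. Differentiating the Gaussian kernel in $v_F$ gives

$$|\nabla_E\phi_t|,\ \|\nabla_F\nabla_E\phi_t\|\le M,\qquad|\phi_t|,\ |\nabla_F\phi_t|,\ \|\nabla_F^2\phi_t\|\le2M|v_E| .$$

*Step 3: a single convex potential.* Let $\chi$ be a radial cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$, with $|\nabla\chi|,\|\nabla^2\chi\|\le C$. Put $\psi_t=\chi(\sqrt\lambda\,v_E)\,\phi_t$.

The $EE$ block of $\nabla^2\psi_t$ is $\chi\nabla_E^2\phi_t+O(M\lambda^{1/2})$. The mixed block is $O(M)$ and the $FF$ block is $O(M\lambda^{-1/2})$. In terms of the coordinate projections $P_E,P_F$, it follows that

$$-Q_t\preceq\nabla^2\psi_t\preceq P_E+Q_t,\qquad Q_t=CM\big(\lambda^{1/2}P_E+\lambda^{-1/2}P_F\big).$$

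Let $\Omega=\operatorname{diag}(w_k)$. Since $\int P_{E_t}dt=(1-\lambda)\Omega$ and $\int P_{F_t}dt=\lambda\Omega$, we have $\int Q_t\,dt\preceq\epsilon\,\Omega$ with $\epsilon=2CM\sqrt\lambda$. Therefore

$$\varphi(v)=\frac1{1+2\epsilon}\Big(\int_0^{w_1}\psi_t(v)\,dt+\frac\epsilon2\langle\Omega v,v\rangle\Big)$$

satisfies $0\preceq\nabla^2\varphi\preceq\Omega$.

Define $R_k=\partial_k\varphi(v)/(w_ka_k)$ for $k\le n$. For the other components in $X_N$, with $N\ge n$, take the posterior mean given $v$. Then $R\in\mathcal R_w$, with potential $\delta^2\varphi(y/\delta)$.

*Step 4: the error.* Let $D_k$ be the average of $\partial_k\phi_t$ over $t\in[\lambda w_k,w_k)$. For these $t$ we have $|\partial_k\psi_t-\partial_k\phi_t|\le CM\sqrt\lambda\,|v|$. For $t<\lambda w_k$ we have $|\partial_k\psi_t|\le CM/\sqrt\lambda$. Hence $|a_kR_k-D_k|\le CM^2\sqrt\lambda\,(1+|v|)$, and

$$\sum_{k\le n}\mathbb E\,(R_k-D_k/a_k)^2\le Cn^2M^8\lambda=C\delta^2 .$$

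For $k\in E_t$ it holds that $w_ka_k^2\ge w_{l(t)}a_{l(t)}^2$. By Jensen's inequality and (5), as $\eta\to0$,

$$\sum_{k\le n}\frac{\mathbb E(D_k-u_k)^2}{a_k^2}\le2\int_0^{w_1}\frac{8\sum_{k\in E_t}i_k+\eta}{w_{l(t)}\,a_{l(t)}^2}\,dt\le16\,\Theta(w)\sum_k\frac{i_k}{a_k^2}+o(1).$$

The remaining components contribute at most $b(1)+o(1)$ as $N\to\infty$. The claim follows from (3), (4) and Lemma 2.1. ∎

### 4.2 Bounds based on chaining

With the ordinary data term there is no gap between the weights, and the polynomial factors in $n/\delta$ that were harmless above must be avoided.

**Theorem 4.3.** *Under Assumption 1, let $0<\tau\le1$ and $12\,\delta^2/\tau^2\le\kappa\le1$. Then*

$$L_1^\star(\delta)-B(\delta)\le C\Big[B(\tau)-B(\delta)+\frac{\delta^2}{\kappa\tau^2}\,\bar B(\tau)+\kappa^2\log^4\frac1\delta\Big].$$

The proof requires four lemmas and some notation. Project $x$ onto $X_N$ and retain only $y_1,\dots,y_N$. By martingale convergence, the resulting Bayes risks tend to $B$ at every noise level. By dominated convergence it is thus enough to treat $X=X_N$.

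Put $M=1/\delta$ and $S=\operatorname{diag}(\sigma_k/\delta)$, extended by zero on the kernel. The normalized datum $v=y/\delta=Sx+\xi$ lies in the range of $S$, of dimension $d$.

Let $t=2\delta^2/\tau^2\le\kappa/6$. Let $t_0=2^{-i_0}t$, where $i_0\ge1$ is the least integer for which $t_0\le\kappa^3$. Set

$$\omega=\log(t/t_0),\qquad\Lambda=\log(20M^6)+2\omega .$$

Both are at most $C\log(1/\delta)$.

Write $\xi=W_1$ for a Brownian motion $W$. The bridge $\beta_s=W_s-s\xi$ is independent of $(x,v)$, and

$$\theta_s=sSx+W_s=sv+\beta_s$$

is an observation at noise level $\delta/\sqrt s$. It is sufficient for $x$ given the path up to time $s$. Its density with respect to $\gamma_s$ is $e^{F_s}$, where

$$F_s(\theta)=\log\int e^{\langle Sx,\theta\rangle-s|Sx|^2/2}\,d\rho_x(x).$$

Let $\pi_s(\theta)$ be the posterior and $m_s(\theta)$ its mean. Then $F_s$ is convex and $\nabla F_s=Sm_s$. Define

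$$\psi(v)=\int_{t_0}^t\mathbb E_\beta F_s(sv+\beta_s)\frac{ds}{s^2},\qquad\bar m(v)=\int_{t/2}^t\mathbb E_\beta\,m_s(sv+\beta_s)\frac{ds}{s\log2}.$$

The function $\psi$ is convex, and $\nabla\psi$ takes values in $S\{|p|\le\omega\}$.

A *copy* of $v$ is a vector $v'$ with the law of $v$, such that $(x,v,v')$ is independent of $\beta$. It may depend on $v$ arbitrarily. Put $\theta'_s=sv'+\beta_s$, and let

$$\mathcal K(s)=\mathbb E\,\mathrm{KL}\big(\pi_s(\theta'_s)\,\|\,\pi_s(\theta_s)\big)=s\,\mathbb E\langle Sm_s(\theta_s'),v'-v\rangle .$$

The equality uses $\mathbb EF_s(\theta_s')=\mathbb EF_s(\theta_s)$. Integrating in $s$ gives

$$\mathcal D:=\mathbb E\langle v,\nabla\psi(v)-\nabla\psi(v')\rangle=\mathbb E\langle\nabla\psi(v'),v'-v\rangle=\int_{t_0}^t\mathcal K(s)\frac{ds}{s^2}.\tag{6}$$

The first two lemmas show that, on the law of the data, $\psi$ behaves as if its Hessian were at most $\Lambda$.

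**Lemma 4.4.** *Let $V\in\mathbb R^d$ have moments of all orders, let $\tilde W$ be an independent Brownian motion, and put $C_r=\operatorname{Cov}(V\,|\,rV+\tilde W_r)$. Then*

$$\mathbb E\operatorname{tr}\exp\Big(\int_0^TC_r\,dr\Big)\le d+T\,\mathbb E|V|^2 .$$

*Proof.* The process $C_r+\int_0^rC_s^2\,ds$ is a continuous local martingale, by the basic identity of stochastic localization [15, 20]. Hence $K_r=I+(T-r)C_r$ has drift $-K_rC_r$. Apply Itô's formula to

$$\Psi_r=\operatorname{tr}\exp\Big(\int_0^rC_s\,ds+\log K_r\Big).$$

Since $K_r$ and $C_r$ commute, the derivative of the logarithm at $K_r$ in the direction $-K_rC_r$ is $-C_r$. The first-order drift terms therefore cancel. By Lieb's theorem [13], $K\mapsto\operatorname{tr}\exp(H+\log K)$ is concave on positive definite matrices for every symmetric $H$, so the second-order term is nonpositive. Thus $\Psi$ is a nonnegative local supermartingale, and $\mathbb E\Psi_T\le\Psi_0=\operatorname{tr}(I+TC_0)$. ∎

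**Lemma 4.5.** *For every copy $v'$, $\;\mathbb E|\nabla\psi(v')-\nabla\psi(v)|^2\le2\Lambda(\mathcal D+\delta^2)$.*

*Proof.* Let $h=(\nabla\psi(v')-\nabla\psi(v))/\Lambda$, so that $|h|\le M$. Put $V=v+\alpha h$. Let $q$ be the density of $sV+\beta_s$, and let $\Phi_s(\alpha)=\mathrm{KL}(q\|\gamma_s)$. Since $e^{F_s}\gamma_s$ is a probability density,

$$\mathbb E\psi(v+\alpha h)\le\Phi(\alpha):=\int_{t_0}^t\Phi_s(\alpha)\frac{ds}{s^2}\qquad(\alpha\in\mathbb R).\tag{7}$$

Equality holds at $\alpha=0$, so the derivatives agree there too.

We bound $\Phi''$ on $[0,1]$. Differentiation under the integral is justified by the Gaussian decay of $q$ and its derivatives. With dots denoting derivatives in $\alpha$,

$$\Phi_s''=s^2\,\mathbb E\big\langle h,\nabla^2\log(q/\gamma_s)(sV+\beta_s)\,h\big\rangle+\int\frac{\dot q^2}q .$$

The bridge has covariance $s(1-s)I$. It follows that

$$\nabla^2\log(q/\gamma_s)\preceq\frac{\operatorname{Cov}(V\,|\,sV+\beta_s)}{(1-s)^2},\qquad\frac{\dot q}q=\frac{\mathbb E[\langle h,\beta_s\rangle\,|\,sV+\beta_s]}{1-s}.$$

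Consequently

$$\Phi''\le\mathbb E\langle h,\Gamma h\rangle+2\omega\,\mathbb E|h|^2,\qquad\Gamma=\int_0^t\operatorname{Cov}(V\,|\,sV+\beta_s)\frac{ds}{(1-s)^2}.\tag{8}$$

In the time $r=s/(1-s)$, the process $\beta_s/(1-s)$ is a Brownian motion. So $\Gamma$ is the integral in Lemma 4.4, with $T=t/(1-t)$. For $\tilde\Gamma=\Gamma+\log(1-t)I$, that lemma and (F1) give

$$\mathbb E\operatorname{tr}e^{\tilde\Gamma}\le(1-t)d+t\,\mathbb E|V|^2,$$

$$\mathbb E\operatorname{tr}\tilde\Gamma=2I(V;tV+\beta_t)+d\log(1-t)=t\,\mathbb E|V|^2-td-2\Phi_t .$$

The last equality uses $I(V;tV+\beta_t)+\Phi_t=\mathbb E\,\mathrm{KL}\big(\mathcal N(tV,t(1-t)I)\,\|\,\gamma_t\big)$. On subtracting, the dimension cancels:

$$\mathbb E\operatorname{tr}\big(e^{\tilde\Gamma}-I-\tilde\Gamma\big)\le2\Phi_t\le\frac t{1-t}\,\mathbb E|Sx+\alpha h|^2\le4M^2 .$$

For the middle inequality, compare $tV+\beta_t$ with $t\xi+\beta_t\sim\gamma_t$ conditionally on $(x,v,v')$.

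Every real $z$ satisfies $e^z-1-z\ge0$ and $e^z\le2(e^z-1-z)+2$. Hence $\mathbb Ee^{\|\Gamma\|}\le20M^2$. With $\Lambda_0=\log(20M^6)$, we obtain

$$\mathbb E\langle h,\Gamma h\rangle\le\Lambda_0\,\mathbb E|h|^2+M^2\,\mathbb Ee^{\|\Gamma\|-\Lambda_0}\le\Lambda_0\,\mathbb E|h|^2+\delta^2 .$$

By (7), (8) and Taylor's formula,

$$\mathbb E\psi(v+h)\le\mathbb E\psi(v)+\mathbb E\langle\nabla\psi(v),h\rangle+\tfrac\Lambda2\,\mathbb E|h|^2+\delta^2 .$$

On the other hand, convexity at $v'$ and (6) give $\mathbb E\psi(v+h)\ge\mathbb E\psi(v)-\mathcal D+\mathbb E\langle\nabla\psi(v'),h\rangle$. Comparing the two bounds yields $\frac\Lambda2\mathbb E|h|^2\le\mathcal D+\delta^2$, as claimed. ∎

The next lemma limits the correlation between the noise and the reconstruction from a copy.

**Lemma 4.6.** *Let $P$ be a coordinate projection and $b_P(s)=\mathbb E|P(x-m_s(\theta_s))|^2$. For every copy $v'$,*

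$$\mathbb E\big\langle\xi,SP(\bar m(v')-\bar m(v))\big\rangle\le\frac\kappa4\,\mathcal D+\frac{C\|SP\|^2}\kappa\Big(\int_0^tb_P(s)\,ds+t_0\,b_P(0)\Big).$$

*Proof.* Fix $s\in[t/2,t]$ and let $G=W_1-W_t=(1-t)\xi-\beta_t$. This vector is independent of $(\theta_r)_{r\le t}$, and $(v',\beta)$ has the law of $(v,\beta)$. Therefore

$$(1-t)\,\mathbb E\big\langle\xi,SP(m_s(\theta'_s)-m_s(\theta_s))\big\rangle=\mathbb E\langle G,SPm_s(\theta_s')\rangle.\tag{9}$$

Let $s_i=2^{-i}s$ for $i<i_0$, and $s_{i_0}=0$. Abbreviate $\pi_i=\pi_{s_i}(\theta_{s_i})$ and $\pi'_i=\pi_{s_i}(\theta'_{s_i})$, and let $m_i'$ be the mean of $\pi_i'$. For $\mu>0$ put

$$f(a,b)=\mu\langle G,SP(a-b)\rangle-\tfrac{\mu^2}2|SP(a-b)|^2 .$$

The variational formula for relative entropy gives

$$\iint f\,d\pi'_i\,d\pi'_{i+1}\le\mathrm{KL}(\pi_i'\|\pi_i)+\mathrm{KL}(\pi'_{i+1}\|\pi_{i+1})+\log\iint e^f\,d\pi_i\,d\pi_{i+1}.$$

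The last term has nonpositive expectation, by Jensen's inequality and the independence of $G$. The path $\theta'$ has the law of $\theta$, so its posteriors form a martingale. This gives $\mathbb E\iint|P(a-b)|^2d\pi'_i\,d\pi'_{i+1}=2b_P(s_{i+1})$. Thus

$$\mathbb E\langle G,SP(m_i'-m'_{i+1})\rangle\le\frac{\mathcal K(s_i)+\mathcal K(s_{i+1})}\mu+\mu\,\|SP\|^2\,b_P(s_{i+1}).$$

Choose $\mu=16s_i/\kappa$ and sum over $i<i_0$. Since $m'_{i_0}$ is constant, $\mathcal K(0)=0$ and $b_P$ is nonincreasing, the right side of (9) is at most

$$\frac\kappa8\sum_{i<i_0}\frac{\mathcal K(s_i)}{s_i}+\frac{16\|SP\|^2}\kappa\Big(4\int_0^tb_P+2t_0\,b_P(0)\Big).$$

Now average over $s\in[t/2,t]$ with density $1/(s\log2)$. By (6) the sum becomes $\mathcal D/\log2$, and $8(1-t)\log2\ge4$. ∎

The last lemma produces proximal maps.

**Lemma 4.7.** *Let $E$ be a linear map and $\zeta$ a bounded Borel map, both from $\mathbb R^d$ to the same Euclidean space. There are a proper lower semicontinuous convex $f$ and a copy $v'$ such that $\hat\zeta(v):=\operatorname{prox}_f(Ev)$ equals $\mathbb E[\zeta(v')|x,v]$ and*

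$$\mathbb E|\hat\zeta(v)-\zeta(v)|^2\le\mathbb E\langle Ev-\zeta(v),\,\zeta(v')-\zeta(v)\rangle.\tag{10}$$

*The map $\hat\zeta$ takes values in the closed convex hull of the range of $\zeta$.*

*Proof.* Consider the functions $\chi$ of $v$ such that $\mathbb Ec(\chi)\le\mathbb Ec(\zeta)$ for every convex $c$. They form a closed convex subset of $L^2$. The projection $\hat\zeta$ of $Ev$ onto this set satisfies $\mathbb E\langle Ev-\hat\zeta,\chi-\hat\zeta\rangle\le0$ for all such $\chi$.

We may take for $\chi$ the conditional expectation, given $v$, of any vector with the law of $\hat\zeta$. So $(\hat\zeta,Ev-\hat\zeta)$ is an optimal coupling, and (F3) gives $\hat\zeta=\operatorname{prox}_f(Ev)$.

By Strassen's theorem [21], two laws in convex order admit a martingale coupling. Using fresh randomness, draw a vector with the law of $\zeta(v)$ and conditional mean $\hat\zeta$. Then draw $v'$ from the law of $v$ conditioned on that value of $\zeta$. The choice $\chi=\zeta$ now gives (10). The last assertion holds almost everywhere, and hence everywhere by continuity. ∎

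*Proof of Theorem 4.3.* Let $P_0$ project onto the coordinates where $S\le1$, including the kernel. For $1\le j\le J=\lceil\log_2M\rceil$, let $P_j$ project onto those where $2^{j-1}<S\le2^j$. Put $S_-=\min(S,1)$ and $S_+=\max(S,1)$, so that $S=S_-S_+$. Let $a^2=\kappa/(2\Lambda)$. For each $j$, apply Lemma 4.7 to

$$E_jv=\Big(P_jS_-v,\ \frac\kappa a\,v\Big),\qquad\zeta_j(v)=\big(P_jS_+\bar m(v),\ a\nabla\psi(v)\big).$$

By (6) and Lemma 4.5, the second component contributes to the right side of (10) the amount

$$-\kappa\mathcal D+\frac{a^2}2\,\mathbb E|\nabla\psi(v')-\nabla\psi(v)|^2\le-\frac\kappa2\mathcal D+\frac{\kappa\delta^2}2.\tag{11}$$

Let $z,z',\hat z_j$ be the first components of $\zeta_j(v),\zeta_j(v'),\hat\zeta_j(v)$. We decompose

$$P_jS_-v-z=P_jS_-\xi+P_jS_-^2S_+(x-\bar m(v))-(I-S_-^2)z,$$

and pair the three terms with $z'-z$ in expectation.

- The first pairing is bounded by Lemma 4.6, with $\|SP_j\|\le2^j$.
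- In the second, we may replace $z'$ by $\hat z_j$, and then $x$ by $m_1(v)$. It is therefore at most $\frac12\,4^j\,\mathbb E|P_j(m_1-\bar m)|^2+\frac12\mathbb E|\hat z_j-z|^2$.
- The third vanishes unless $j=0$. Since $z$ and $z'$ have the same law, it is at most $\frac12\mathbb E|\bar m(v')-\bar m(v)|^2$. By (F2) and (6), this is at most $t\mathcal D/\log2\le\kappa\mathcal D/4$.

The multiples of $\mathcal D$ cancel against (11), and we are left with

$$\mathbb E|\hat z_j-z|^2\le C4^j\Big[\mathbb E|P_j(m_1-\bar m)|^2+\frac1\kappa\int_0^tb_{P_j}+\frac{t_0}\kappa\,b_{P_j}(0)\Big]+\kappa\delta^2 .$$

Let $\tilde R=\sum_jS_+^{-1}\hat z_j$. Each $\hat z_j$ lies in the range of $P_j$, where $S_+\ge2^{j-1}$. Moreover $t_0\le\kappa^3$ and $\delta^2\le\kappa$. Jensen's inequality gives $\mathbb E|m_1-\bar m|^2\le B(\tau)-B(\delta)$, and monotonicity gives $\sum_j\int_0^tb_{P_j}\le t\bar B(\tau)$. Summing over the orthogonal bands, we get

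$$\mathbb E|\tilde R-m_1|^2\le C\Big[B(\tau)-B(\delta)+\frac t\kappa\,\bar B(\tau)+\kappa^2\Big].\tag{12}$$

It remains to obtain an element of $\mathcal R_1$. The second component of $\hat\zeta_j$ equals $aSp_j$, for a Borel map $p_j$ with $|p_j|\le\omega$. Hence

$$\sum_jE_j^*\operatorname{prox}_{f_j}(E_jv)=S\Big(\tilde R+\kappa\sum_jp_j\Big).$$

The left side is the gradient of a convex function whose Hessian is at most $\sum_jE_j^*E_j\preceq\varrho I$, where $\varrho=1+2(J+1)\kappa\Lambda$. So the bounded map $R=(\tilde R+\kappa\sum_jp_j)/\varrho$ belongs to $\mathcal R_1$. Since $|m_1|\le1$,

$$|R-m_1|\le|\tilde R-m_1|+C\kappa\log^2(1/\delta).$$

Finally, $L(R)-B(\delta)=\mathbb E|R-m_1|^2$, and the claim follows from (12) and Lemma 2.1. ∎

### 4.3 From priors to individual signals

Since the preceding estimates hold for every prior, duality turns them into pointwise ones.

**Theorem 4.8.** *Let $A$ be as in Assumption 1, let $\delta\le1/2$, and let $\mathcal M$ be a compact subset of the unit ball of $X$. Let $Q_1,Q_2,\dots$ be arbitrary measurable reconstruction operators, and put*

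$$\bar r_\tau(x)=\sum_{i\ge1}2^{-i}\,r_{2^{i/2}\tau}(Q_i,x).$$

1. *For the weights (2), there is an admissible $g$ such that $r_\delta(R_g,x)\le C(\bar r_\delta(x)+\delta^2)$ for all $x\in\mathcal M$.*
2. *For $w\equiv1$ and $4\delta\le\tau\le1$, there is an admissible $g$ such that $r_\delta(R_g,x)\le C\big(\bar r_\tau(x)+(\delta/\tau)^4\log^4(1/\delta)\big)$ for all $x\in\mathcal M$.*

*Proof.* Projecting the $Q_i$ onto the unit ball lowers their risks and makes $\bar r_\tau$ continuous. Every prior on $\mathcal M$ satisfies

$$B(\tau)\le\bar B(\tau)\le\sum_i2^{-i}B(2^{i/2}\tau)\le\int\bar r_\tau\,d\rho_x .$$

Let $h\in C(\mathcal M)$ be the right side of the claimed bound. If $C$ is large enough, the proof of Theorem 4.2, or that of Theorem 4.3 with $\kappa=12\delta^2/\tau^2$, gives for every prior some $R\in\mathcal R_w$ with $L(R)<\int h\,d\rho_x$.

Let $\mathcal U$ be the set of $f\in C(\mathcal M)$ such that $f>r_\delta(R,\cdot)$ on $\mathcal M$ for some $R\in\mathcal R_w$. This set is open, convex and stable under adding nonnegative functions. If $h\notin\mathcal U$, the Hahn–Banach theorem yields a prior with $L(R)\ge\int h\,d\rho_x$ for all $R\in\mathcal R_w$, which is a contradiction. So $h\in\mathcal U$, and Lemma 2.1 provides $g$. ∎

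The $Q_i$ may be the outputs of any learning algorithm, run on one set of ground truths at several noise levels. The choice of $g$ uses neither the prior nor further samples. Generalization estimates for the $Q_i$ therefore pass to $R_g$, for all priors on $\mathcal M$ at once. Minimax estimates over $\mathcal M$ pass to $R_g$ in the same way.

## 5 Examples

### 5.1 Hölder and logarithmic rates

In this section, $\lesssim$ and $\asymp$ hide constants that do not depend on $\delta$.

**Corollary 5.1.** *Under Assumption 1, the following hold as $\delta\to0$.*

1. *If $B(\delta)\lesssim\delta^{2\gamma}$ with $0<\gamma<1$, then $L_w^\star(\delta)\lesssim\delta^{2\gamma}$ for the weights (2), and $L_1^\star(\delta)\lesssim\delta^{4\gamma/(2+\gamma)}\log^4(1/\delta)$.*
2. *If $B(\delta)\sim c\log^{-p}(1/\delta)$ with $c,p>0$, then $L_1^\star(\delta)/B(\delta)\to1$.*

*Proof.* For the first part use Theorem 4.2, and Theorem 4.3 with $\tau=\delta^{2/(2+\gamma)}$ and $\kappa=12\delta^2/\tau^2$. For the second, put $\ell=\log(1/\delta)$, $\kappa=\ell^{-p-3}$ and $\tau=\delta/\kappa$. Then $B(\tau)\sim B(\delta)$, and the other two terms in Theorem 4.3 sum to at most $\kappa+\kappa^2\ell^4=o(\ell^{-p})$. ∎

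Theorem 4.2 also covers weights that depend on $\delta$ only through the truncation at $n$. Suppose that $\sigma_k$ decays at least polynomially, so that $\log(1/\lambda)\lesssim\log(1/\delta)$. In the definition of $\Theta$ we have $w_{l(t)}>t\ge\lambda w_k$, which gives the following bounds.

- For $w_k=e^{-1/\sigma_k}$, $\Theta(w)\le(1+\log(1/\lambda))^3$. This single weight function attains every Hölder rate of the Bayes estimator up to logarithms.
- For $w_k=\sigma_k^{2q}$ with $q>0$, $\Theta(w)\le\lambda^{-1/q}\log(1/\lambda)$. The loss in the exponent is $O(1/q)$.

### 5.2 Power weights are not enough

The steep decay of the weights cannot be avoided, even for priors supported on a curve.

**Proposition 5.2.** *Let $A$ have infinite rank, with $\inf_k\sigma_{k+1}/\sigma_k>0$. Let $q\ge0$ and $\frac{2q}{2q+1}<\gamma<1$, so that*

$$\gamma_q:=\frac{2(1+q)\gamma}{2+(1+2q)\gamma}<\gamma .$$

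*There is a prior on the unit ball with $B(\delta)\lesssim\delta^{2\gamma}$ for which the following holds. For all small $\delta$, and all weights with $w_k=\sigma_k^{2q}$ whenever $\sigma_k\ge\delta^2$,*

$$L_w^\star(\delta)\gtrsim\frac{\delta^{2\gamma_q}}{\log(1/\delta)} .$$

*Proof.* Let $\nu=(2-\gamma)/(2+2q)$, and let $N_i=b^i$ for a large integer $b$. There are indices $2<k_1<k_2<\dots$ with $\sigma_{k_i}\asymp N_i^{-\nu}$. Take the law of

$$x(\alpha)=c\Big(\cos\alpha\,e_1+\sin\alpha\,e_2+\sum_{i\ge1}N_i^{-\gamma}\sin(N_i\alpha)\,e_{k_i}\Big),$$

where $\alpha$ is uniform on the circle and $c$ is small. This curve is $\gamma$-Hölder. The pair $(y_1,y_2)$ determines $\alpha$ with mean squared error $O(\delta^2)$, so $B(\delta)\lesssim\delta^{2\gamma}$.

Let $j$ be the first index with $N_j^{-\nu-\gamma}\le\delta$. Let $\Pi$ project onto $e_1,e_2,e_{k_1},\dots,e_{k_j}$, whose singular values exceed $\delta^2$ for small $\delta$. Write $\Pi x=p+z$, where $z$ is the term $i=j$. For an admissible $g$, put

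$$m(\alpha)=\Pi\,\mathbb E_\xi R_g(Ap(\alpha)+\delta\xi),\qquad h=m-p-z .$$

Since $\|A(x-p)\|\lesssim\delta$, the likelihood ratio between the data generated by $p(\alpha)$ and by $x(\alpha)$ has bounded second moment. The Cauchy–Schwarz inequality gives $\int\|h\|^2d\alpha\lesssim L(R_g)$.

By monotonicity of $\partial g$,

$$\sum_kw_k\sigma_k^2\big(R_g(y)-R_g(y')\big)_k^2\le\sum_kw_k(y_k-y_k')^2 .$$

Set $T=\operatorname{diag}(\sigma_k^{2+2q})$ and $\|a\|_T^2=\langle Ta,a\rangle$. Then $m$ is Lipschitz, with $\|m'\|_T\le\|p'\|_T$ almost everywhere. Expanding $m'=p'+z'+h'$ gives $\|z'\|_T^2+2\langle T(p+z)',h'\rangle\le0$.

By the choice of $\nu$, each of the $j+2$ coordinates of $T(p+z)''$ is $O(1)$. Integrating by parts on the circle, we obtain

$$N_j^{-\gamma}\asymp\int\|z'\|_T^2\,d\alpha\le2\int\langle T(p+z)'',h\rangle\,d\alpha\lesssim\sqrt{j\,L(R_g)} .$$

Finally, $j\lesssim\log(1/\delta)$ and $N_j^{-\gamma}\asymp\delta^{\gamma/(\nu+\gamma)}=\delta^{\gamma_q}$. ∎

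The case $q=0$ shows that the Hölder exponent obtained from Theorem 4.3 cannot be improved.

## 6 Conclusions and outlook

The approximation error of learned convex regularization can be bounded in terms of the Bayes risk alone, for every bounded prior and every compact linear operator. With a suitably reweighted residual, convexity costs nothing in Hölder rates. With the ordinary residual, it costs asymptotically nothing in logarithmic regimes. Although the ordinary residual is the negative log-likelihood, it can be polynomially worse than a reweighted one once the regularizer is required to be convex.

Several questions remain open. The results establish existence, and do not bound the size of a network representing $g$ or the cost of minimizing with ill-conditioned weights. For power weights with $q>0$ there is a gap between Theorem 4.2 and Proposition 5.2. In particular, we do not know whether the data term $\|A^*(Ax-y)\|^2$ attains the Bayes rate for every $\gamma\le2/3$. Non-Gaussian noise and nonlinear forward operators are not covered.
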